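# Bias Correction in the Deterministic Policy Gradient Method for MPC-Based Policies Using Two Projections per Sample

Claude

*Autonomous unpublished manuscript*

Abstract— **This paper considers the Deterministic Policy Gradient method when the exploration is projected onto the feasible set of an MPC scheme. Gros and Zanon removed the resulting bias asymptotically, using the exact mean and covariance of the exploration at every state. We show that these moments are unnecessary. One additional projection, together with the sensitivities of the two projections, yields an explicit correction in any input dimension. The policy and the exploration are unchanged. For smooth action-value functions we bound the bias at every exploration level, uniformly over all convex feasible sets with nonempty interior. An example shows that the moment-based correction has no such bound. We also treat regular nonconvex constraints and Lipschitz action-value functions. Finally, we prove that a method which accesses the constraints only through the projection and its sensitivity cannot succeed with a single solve per sample.**

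## I. Introduction

Model Predictive Control (MPC) is a convenient policy class for Reinforcement Learning (RL) when hard constraints must be respected. Its parameters can be tuned by the Deterministic Policy Gradient (DPG) method with a compatible advantage function approximation (CAFA) [15]. The CAFA is fitted from perturbed inputs. Projecting these inputs onto the feasible set distorts their distribution and biases the gradient.

Gros and Zanon [8] correct the bias, in the limit of vanishing exploration, using the conditional mean and covariance of the projected exploration. They observe that evaluating these moments requires repeated projections at every visited state, and they know of no simple alternative. For an exploration generated by an interior-point method, [7] approximates the moments by Taylor expansions. In [11] the constraints are tightened to make room for isotropic exploration, which modifies the policy. These guarantees are also asymptotic. Non-asymptotic bias bounds are available for unconstrained Gaussian exploration [14], and for Dirichlet perturbations on a simplex, whose moments are explicit [17]. The sensitivity of the projection appears in [12], where it serves to differentiate a projected policy.

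We replace the moments by a closed-form expression in the projections of two opposite disturbances and their Jacobians. Compared with [8, Theorem 2], this gives three improvements.

1. The correction is computed exactly from two solves. In a black-box model, this number is optimal.
2. The bias is $O(\sqrt\sigma)$ for a disturbance of variance $\sigma$. For convex feasible sets, the constant does not depend on the set.
3. Analyticity of the action-value function is not needed. For convex sets and Gaussian disturbances, a variant is asymptotically exact under a local Lipschitz condition and differentiability at the policy.

Several ingredients are classical: instrumental variables for critic fitting [1], antithetic sampling [10], spherical gradient estimators [6], and the degree and area formulas [5], [9]. The new observation is that the direction of the chord joining two opposite projections defines a map of degree one. Weighting by its signed Jacobian therefore restores isotropy exactly.

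Section II fixes the setting. Section III presents the correction and the main theorem. Section IV verifies the assumptions for MPC and proves the lower bounds. Section V gives examples, and Section VI concludes.

## II. Background

Consider a Markov Decision Process with state $s$, input $a\in\mathbb R^m$, stage cost $L$ and discount factor $\gamma$. The policy is given by an MPC scheme condensed to its first input:

$$\pi_\theta(s)=\arg\min_a\ \Phi(s,a,\theta)\quad\text{s.t.}\quad H(s,a,\theta)\le0. \tag{1}$$

Let $J$ be its expected discounted cost and $Q$ its action-value function. As in [8], we take as given the DPG formula [15]

$$\nabla_\theta J=\mathbb E_s[\nabla_\theta\pi_\theta\,g],\qquad g(s)=\nabla_aQ(s,\pi_\theta(s)). \tag{2}$$

Let $K=\{x:H(s,\pi_\theta(s)+x,\theta)\le0\}$, which we assume closed. It contains $0$. A centered disturbance $d$ of covariance $\sigma I$ is drawn, and the input $\pi_\theta(s)+e$ is applied, where

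$$e=p(d)=\arg\min_{x\in K}\ \tfrac12\|x-d\|^2. \tag{3}$$

We omit the dependence of $K$ and $p$ on $s$. All functions are assumed measurable. Following [8], $\mathbb E_{s,d}$ denotes the iterated expectation $\mathbb E_s[\mathbb E_d[\,\cdot\mid s]]$.

### A. Compatible Advantage Function Approximation

The CAFA of [15] and the associated gradient estimate are

$$\hat A^w=w^\top\nabla_\theta\pi_\theta\,e,\qquad \widehat{\nabla_\theta J}=\mathbb E_s[\nabla_\theta\pi_\theta\nabla_a\hat A^w]. \tag{4}$$

Let $\hat V(s)$ be a baseline, and let $\mu_e$ and $\Sigma_e$ be the mean and covariance of $e$ given $s$. We recall the result to be improved.

**Theorem 1 ([8, Theorem 2]):** Suppose that $Q$ is analytic in $a$ at the policy for almost every $s$, and that the state density is bounded. Suppose also that $\mu_e\to0$ and that the centered moments of $e$ of order above two are $o(\sigma)$. Replace $e$ in $\hat A^w$ by $\sigma\Sigma_e^{-1}(e-\mu_e)$, and fit $\hat A^w$ to $Q-\hat V$ by least squares. Then $\widehat{\nabla_\theta J}\to\nabla_\theta J$ as $\sigma\to0$. □

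Sample moments do not inherit this guarantee. For a scalar input at an active bound, $N$ independent projections all vanish with probability $2^{-N}$ if $d$ has a symmetric density. The sample covariance then has no inverse, however small $\sigma$ is.

## III. Constrained exploration without moments

Solve (3) for $d$ and for $-d$. Only $p(d)$ is applied to the real system. Let $P_\pm$ be the Jacobians of $p$ at $\pm d$, and define the chord and its Jacobian by

$$y=p(d)-p(-d),\qquad D=P_++P_-. \tag{5}$$

We propose the instrument

$$z=\frac{2\|d\|^m\ d^\top\operatorname{adj}(D)\,y}{\|y\|^{m+2}}\ y, \tag{6}$$

where $\operatorname{adj}$ is the adjugate, equal to $1$ for $m=1$. We keep the CAFA (4) and determine $w$ from the linear equations

$$\mathbb E_{s,d}\Big[\tfrac1\sigma\nabla_\theta\pi_\theta\,z\,\big(Q(s,\pi_\theta+e)-\hat V-\hat A^w\big)\Big]=0. \tag{7}$$

If $\pm d$ are interior points of $K$, then $z=d=e$. Away from the constraints, (7) is therefore the usual least-squares condition.

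It is convenient to allow more general exploration maps $p$ than (3).

**Assumption 1:** Let $B=\{d:\|d\|<R\}$ with $R\in(0,\infty]$, and let $\kappa>0$.

a. The disturbance is $d=\sqrt\sigma\,\xi\in B$, where $\xi$ has a rotation-invariant density, identity covariance and finite moments of all orders.

b. For almost every $s$, we have $p(0)=0$, and there is $c(s)>0$ such that for all $d,d'\in B$,

$$(d-d')^\top(p(d)-p(d'))\ge\kappa\|p(d)-p(d')\|^2, \tag{8a}$$

$$\|y(d)\|\ge c(s)\min\{\|d\|,1\}. \tag{8b}$$

c. For almost every $s$, $Q(s,\cdot)$ is continuously differentiable near the convex hull of $\pi_\theta(s)+p(B)$, and its gradient is $\Lambda(s)$-Lipschitz on that hull. Moreover, $\mathbb E_s[\|\nabla_\theta\pi_\theta\|(\|\nabla_\theta\pi_\theta\|+\|g\|+\Lambda)]<\infty$.

Assumption 1a is mild. If $d$ has any density $q$ that is positive on a ball around the origin, one can multiply $z$ by $q_0(d)/q(d)$, where $q_0$ is a rotation-invariant density on that ball. The expectations below then become expectations under $q_0$.

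Section IV shows that Assumption 1b holds with $\kappa=1$ for every convex $K$ with nonempty interior. The constant $c(s)$ need not be known or bounded away from zero.

By (8a), $p$ is $1/\kappa$-Lipschitz, so $P_\pm$ exist almost surely by Rademacher's theorem. Since $\|\operatorname{adj}D\|\le(2/\kappa)^{m-1}$,

$$\|z\|\le2^m\kappa^{1-m}c(s)^{-m}\,\|d\|\max\{1,\|d\|\}^m. \tag{9}$$

Hence $z$ has finite moments of all orders at almost every state.

**Theorem 2:** Under Assumption 1, for almost every $s$,

$$\mathbb E_d[z]=0,\qquad\mathbb E_d[ze^\top]=\sigma I. \tag{10}$$

For any baseline, (7) has a solution, and every solution satisfies

$$\big\|\widehat{\nabla_\theta J}-\nabla_\theta J\big\|\le\frac{\mathbb E\|\xi\|^3}{\kappa\sqrt m}\ \mathbb E_s\big[\|\nabla_\theta\pi_\theta\|\,\Lambda\big]\,\sqrt\sigma. \tag{11}$$

In particular, the estimate is exact at every $\sigma$ if $Q$ is affine in the input.

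The proof uses two lemmas. Fix $s$. Let $\mathbb S$ be the unit sphere and $\omega$ its area, with counting measure if $m=1$. On $\Omega=B\setminus\{0\}$ define

$$n=\frac d{\|d\|},\quad u=\frac y{\|y\|},\quad\tau=u^\top d,\quad\Psi=\tau u,\quad X=\frac{\operatorname{adj}(D)\,y}{\|y\|^m},\quad j=u^\top X. \tag{12}$$

Put $\alpha=\|p(d)\|+\|p(-d)\|$, so that $\alpha\ge\|y\|$. Applying (8a) to the pairs $(d,0)$ and $(-d,0)$ gives

$$d^\top y\ge\tfrac\kappa2\alpha^2,\qquad\text{and hence}\qquad0<\tfrac\kappa2\|y\|\le\tfrac\kappa2\alpha\le\tau\le\|d\|. \tag{13}$$

**Lemma 1:** Under Assumption 1b, $X$ is weakly divergence-free on $\Omega$. For almost every $r\in(0,R)$ and every smooth $h$ on $\mathbb S$,

$$\int_{\|d\|=r}h(u)\,n^\top X=\int_{\mathbb S}h. \tag{14}$$

*Proof:* For $m=1$ we have $X=u=n$, and both claims are immediate. Let $m\ge2$, and suppose first that $y$ is smooth with $d^\top y>0$.

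The Piola identity [4, Sec. 8.1] states that the columns of $\operatorname{adj}D$ are divergence-free. Thus, for any smooth field $W$,

$$\operatorname{div}\big(\operatorname{adj}(D)W(y)\big)=\det(D)\,(\operatorname{div}W)(y).$$

The field $W(y)=y/\|y\|^m$ is divergence-free, so $X$ is too.

The flux form of $W$ is the pullback of the area form of $\mathbb S$ by $y\mapsto y/\|y\|$. Therefore $n^\top X$ is the signed Jacobian of $u:\{\|d\|=r\}\to\mathbb S$. Since $n^\top u>0$, this map is homotopic to $n$ and has degree one. The degree formula [9, Ch. 4] states that the integral of a pulled-back top form equals the degree times the integral of the form. This gives (14).

In general, mollify $y$ on a compact spherical shell in $\Omega$. The approximations converge uniformly, so they eventually satisfy $d^\top y>0$. Their Jacobians converge boundedly and almost everywhere. Both claims pass to the limit by dominated convergence, with Fubini's theorem giving (14) for almost every $r$. ■

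The weight $n^\top X$ need not be positive, and (9) degenerates on thin sets. A direct bound on the Taylor remainder would therefore involve $c(s)$. The next lemma avoids this.

**Lemma 2:** Under Assumption 1b, almost everywhere on $\Omega$,

$$j\ge0,\qquad\frac{\partial u}{\partial d}X=0,\qquad\|P_+X\|+\|P_-X\|\le\frac{2j}\kappa. \tag{15}$$

Moreover, for $\Omega_r=\{0<\|d\|<r\}$ with $r\le R$, and every Borel function $\varphi\ge0$,

$$\int_{\Omega_r}\varphi(\Psi)\,\tau^{m-1}j=\int_{\Psi(\Omega_r)}\varphi. \tag{16}$$

*Proof:* Differentiating (8a) gives $x^\top P_\pm x\ge\kappa\|P_\pm x\|^2$ for all $x$.

Take an orthonormal basis whose last vector is $u$. Then $\|y\|^{m-1}j=u^\top\operatorname{adj}(D)u$ is the determinant of the leading $(m-1)\times(m-1)$ block of $D$. This block has a positive semidefinite symmetric part, so it has no negative real eigenvalue. Hence $j\ge0$.

The vector $DX=\det(D)\,y/\|y\|^m$ is parallel to $u$. Since $\partial u/\partial d=(I-uu^\top)D/\|y\|$, the second claim follows. With $b=\|P_+X\|+\|P_-X\|$, we also get

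$$\tfrac\kappa2b^2\le X^\top DX=j\,u^\top DX\le jb,$$

which proves the third claim.

To prove (16), observe that $\Psi$ is locally Lipschitz on $\Omega$, with

$$\frac{\partial\Psi}{\partial d}=\tau\frac{\partial u}{\partial d}+uu^\top+ud^\top\frac{\partial u}{\partial d}.$$

In the basis above, the first $m-1$ rows are those of $D$ multiplied by $\tau/\|y\|$. The last row is $u^\top$ plus a combination of those rows. The determinant is therefore $\tau^{m-1}j$.

Suppose that $\Psi(d)=\Psi(d')$ with $d\ne d'$. The two points share $u$ and $\tau$, so $(d-d')^\top(y(d)-y(d'))=0$. The map $y$ satisfies (8a) with constant $\kappa/2$, hence $y(d)=y(d')$. For $d''$ strictly between $d$ and $d'$, put $\Delta=y(d'')-y(d)$. Then

$$(d''-d)^\top\Delta\ge\tfrac\kappa2\|\Delta\|^2,\qquad(d''-d')^\top\Delta\ge\tfrac\kappa2\|\Delta\|^2.$$

The vectors $d''-d$ and $d''-d'$ point in opposite directions, so $\Delta=0$. Thus $y$, $\tau$ and $\Psi$ are constant on the segment, and $\partial\Psi/\partial d$ is singular at $d$ if it exists.

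It follows that $\Psi$ is injective on the set where its Jacobian exists and is nonsingular. The area formula [5, Sec. 3.3] equates the integral of $\varphi(\Psi)\,|\det\partial\Psi/\partial d|$ over a set with the integral of $\varphi$ weighted by the number of preimages in that set. It shows that the remaining points have a null image, and yields (16). ■

*Proof of Theorem 2:* We have $z=2\|d\|^{m+1}(n^\top X)\,u/\|y\|$, which is odd in $d$. For any polynomially bounded $F$ and almost every $r$, it follows that

$$\mathbb E\big[zF(d)\,\big|\,\|d\|=r\big]=\frac{r^2}\omega\int_{\|d\|=r}u\,\frac{F(d)-F(-d)}{\|y\|}\,n^\top X. \tag{17}$$

For $F=1$ this vanishes. For $F=p^\top$, (14) shows that it equals $(r^2/\omega)\int_{\mathbb S}xx^\top=r^2I/m$. Since $\mathbb E\|d\|^2=m\sigma$, we obtain (10).

Now take $F(d)=Q(s,\pi_\theta+p(d))$. Then $F(d)-F(-d)=y^\top(g+\Gamma)$, where

$$\Gamma(d)=\int_0^1\nabla_aQ\big(s,\pi_\theta+tp(d)+(1-t)p(-d)\big)\,\mathrm dt-g.$$

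The function $\Gamma$ is Lipschitz, and $\|\Gamma\|\le\Lambda\|d\|/\kappa$. Fix a unit vector $v$ and set

$$f=(v^\top u)(u^\top\Gamma),\qquad\phi(r)=\int_{\|d\|=r}f\,n^\top X.$$

By (14) and (17),

$$v^\top\Big(\mathbb E\big[zF\,\big|\,\|d\|=r\big]-\frac{r^2}mg\Big)=\frac{r^2}\omega\phi(r). \tag{18}$$

Since $X$ is locally bounded, the relation $\operatorname{div}X=0$ may be tested against compactly supported Lipschitz functions. Testing against $\chi(\|d\|)f$, with $\chi\in C_c^\infty(0,R)$ arbitrary, gives

$$\phi(r)-\phi(r')=\int_{r'<\|d\|<r}X^\top\nabla f$$

for almost all $r'<r$. Near the origin, $\|X\|=O(\|d\|^{1-m})$ by (8b), and $f=O(\|d\|)$. Hence $\phi(r')\to0$ as $r'\to0$ outside a null set.

By (15), the derivative of $u$ along $X$ vanishes. The derivative of $\Gamma$ along $X$ has norm at most

$$\tfrac\Lambda2\big(\|P_+X\|+\|P_-X\|\big)\le\Lambda j/\kappa.$$

Therefore $|X^\top\nabla f|\le\Lambda|v^\top u|\,j/\kappa$. Apply (16) with $\varphi(x)=|v^\top x|/\|x\|^m$, noting that $\Psi(\Omega_r)\subset\Omega_r$ by (13). This gives

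$$|\phi(r)|\le\frac\Lambda\kappa\int_{\Omega_r}|v^\top u|\,j\le\frac{\Lambda r}\kappa\int_{\mathbb S}|v^\top x|\le\frac{\Lambda r\,\omega}{\kappa\sqrt m}.$$

Insert this into (18) and average over $r$. Since $v$ is arbitrary, the vector $\hat g(s)=\mathbb E_d[zF]/\sigma$ satisfies

$$\|\hat g-g\|\le\frac{\Lambda\,\mathbb E\|d\|^3}{\kappa\sqrt m\,\sigma}. \tag{19}$$

Finally, (10) reduces (7) to

$$\mathbb E_s[\nabla_\theta\pi_\theta\nabla_\theta\pi_\theta^\top]\,w=\mathbb E_s[\nabla_\theta\pi_\theta\,\hat g]. \tag{20}$$

A vector in the kernel of the matrix on the left annihilates $\nabla_\theta\pi_\theta$ almost surely. It is thus orthogonal to the right-hand side, so (20) is solvable. The left-hand side equals $\widehat{\nabla_\theta J}$, and (11) follows from (2) and (19). ■

Action-value functions of MPC policies may be only piecewise smooth. A variant of (6) covers this case, again without any uniformity in $c(s)$.

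**Corollary 1:** Let Assumptions 1a and 1b hold with $R=\infty$, and let the density $q$ of $d$ be positive everywhere. Suppose that, for almost every $s$, $Q(s,\cdot)$ is differentiable at $\pi_\theta(s)$ and $\ell(s)$-Lipschitz on a ball of fixed radius around it. Suppose also that $\mathbb E_s[\|\nabla_\theta\pi_\theta\|(\|\nabla_\theta\pi_\theta\|+\ell)]<\infty$. Let $q_0$ be the uniform density on the centered ball of radius $r_\sigma=\sqrt{(m+2)\sigma}$, and replace $z$ by

$$z^+=\frac{2\,q_0(\Psi)\,\tau^{m+1}j}{q(d)\,\|y\|}\ u.$$

Then (10) holds, and $\widehat{\nabla_\theta J}\to\nabla_\theta J$ as $\sigma\to0$.

*Proof:* Extend $\Psi$ continuously by $\Psi(0)=0$. By (8a), $t\mapsto n^\top y(tn)$ is nondecreasing. For $\|d\|\ge1$, (8b) and (13) then give

$$\tau^2\ge\tfrac\kappa2d^\top y\ge\tfrac14\kappa^2c(s)^2\|d\|.$$

Every point between $d$ and $\Psi(d)$ has inner product $\tau$ with $u$, so its norm is at least $\tau$. The linear homotopy from $\Psi$ to the identity thus avoids any given point on all large spheres. By homotopy invariance of the degree, $\Psi$ is onto.

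By (16), $q_0(\Psi)\tau^{m-1}j$ is then the density of a probability measure $\lambda$ under which $\Psi$ has density $q_0$, and hence covariance $\sigma I$. Since $z^+$ is odd,

$$\mathbb E_d[z^+F]=\int\tau^2u\,\frac{F(d)-F(-d)}{\|y\|}\,\mathrm d\lambda.$$

Only points with $\tau\le r_\sigma$ contribute. There, $\|p(\pm d)\|\le2r_\sigma/\kappa$ and $\tau^2/\|y\|$ is bounded, by (8b) and (13). Taking $F=1$ and $F=p^\top$ gives (10).

Put $\varrho(x)=Q(s,\pi_\theta+x)-Q(s,\pi_\theta)-g^\top x$. The same identity gives

$$\|\hat g-g\|\le m\sup_{\tau\le r_\sigma}\frac{|\varrho(p(d))-\varrho(p(-d))|}{\|y\|}.$$

For $\sigma$ below a threshold independent of $s$, this is at most $2m\ell(s)$. For fixed $s$, the condition $\tau\le r_\sigma$ forces $c(s)\min\{\|d\|,1\}\le2r_\sigma/\kappa$, so $d\to0$ as $\sigma\to0$. The numerator is then $o(\|d\|)$, while $\|y\|\ge c(s)\|d\|$. Hence $\hat g\to g$, and dominated convergence in (20) concludes the proof. ■

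## IV. Application to MPC-based policies

The Jacobians $P_\pm$ are parametric sensitivities of (3), of the same kind as $\nabla_\theta\pi_\theta$. For a polyhedral $K$, they are almost surely the orthogonal projectors onto the directions of the smallest faces containing $p(\pm d)$.

We first verify Assumption 1b. Inequality (8a) is well known for convex sets, and belongs to the theory of prox-regular sets in the nonconvex case [13].

**Proposition 1:** The projection (3) satisfies (8) in each of the following cases.

(i) $K$ is convex with nonempty interior. Here $R=\infty$ and $\kappa=1$.

(ii) $K=\{x:H_i(x)\le0\ \forall i\}$ for finitely many constraints, whose gradients are $\beta$-Lipschitz and bounded by $G$ on $\|x\|\le2R<\infty$. There are a unit vector $v$ and $\nu>\beta R$ such that $v^\top\nabla H_i(x)\le-\nu$ whenever $x\in K$, $\|x\|\le2R$ and $H_i(x)=0$. Here $\kappa=1-\beta R/\nu$.

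*Proof:* (i) Inequality (8a) is the firm nonexpansiveness of convex projections. Let $K$ contain the ball of center $x_0$ and radius $\rho$. Set $b=\|x_0\|^2+\rho^2$ and $t=\min\{1,\rho\|d\|/b\}$. The point $p(\pm d)$ maximizes $\pm d^\top x-\|x\|^2/2$ over $K$. Comparing it with $t(x_0\pm\rho n)\in K$ and adding the two inequalities gives

$$d^\top y\ge2t\rho\|d\|-t^2b\ge t\rho\|d\|.$$

Thus $\|y\|\ge t\rho$, which implies (8b).

(ii) Let $e,e'$ be any projections of $d,d'\in B$. Since $0\in K$, we have $\|d-e\|<R$ and $\|e\|<2R$. The hypothesis implies the Mangasarian–Fromovitz constraint qualification (MFCQ). Hence $d-e=\sum_i\lambda_i\nabla H_i(e)$, with $\lambda_i\ge0$ supported on the active constraints. Multiplying by $v^\top$ gives $\sum_i\lambda_i\le R/\nu$.

For active $i$, Taylor's formula gives $\nabla H_i(e)^\top(e'-e)\le\beta\|e'-e\|^2/2$. Therefore

$$(d-e)^\top(e'-e)\le\frac{\beta R}{2\nu}\|e'-e\|^2.$$

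Adding the symmetric inequality proves (8a), as well as the uniqueness of the projection.

Furthermore,

$$v^\top(d-e)\le-\nu\sum_i\lambda_i\le-\frac\nu G\big(\|d\|-\|e\|\big).$$

Adding this for $d$ and $-d$ yields $\alpha\ge2\nu\|d\|/(G+\nu)$. The first inequality in (13) does not use (8b), and gives $\|y\|\ge2\kappa\nu^2\|d\|/(G+\nu)^2$. ■

Case (i) covers linear MPC with convex constraints wherever the feasible first inputs have an interior. For twice continuously differentiable condensed constraints, case (ii) holds for small $R$ whenever MFCQ holds at the policy. Since (10) and (19) are proved state by state, $\sigma$ may be reduced at states that need a smaller $R$.

We next ask whether less information would do. Consider problems with $\gamma=0$, $s$ uniform on $[0,1]$, $\pi_\theta=\theta$ evaluated at $\theta=0$, and $L(s,a)=g(s)^\top a$. Then $\nabla_\theta J=\mathbb E_s[g]$. Let $\mathcal P$ be the class of these problems for which $\|g\|\le2$ and Assumption 1b holds with $R=\infty$, $\kappa=1/2$ and $c=1$.

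A *$k$-solve method* receives $T$ independent states. At each state it evaluates $p$ at $k$ disturbances, each drawn from a density that may depend on all earlier observations. It observes the exact costs of the resulting inputs and has no other access to the problem. Its output is an arbitrary function of these data.

By (9) and (10), the sample average of $zL/\sigma$ has mean error $O(T^{-1/2})$, uniformly on $\mathcal P$. Neither the second solve nor, for $m\ge3$, the Jacobians can be dropped.

**Theorem 3:** For every $T$, the worst-case mean error $\sup_{\mathcal P}\mathbb E\|\widehat{\nabla_\theta J}-\nabla_\theta J\|$ obeys the following bounds.

(i) It is at least $1/3$ for every one-solve method. This holds even if the Jacobian is returned, and $p$ is known to be the projection onto a half-space or onto $\mathbb R^m$.

(ii) For $m\ge2$, it is at least a constant $\delta_m>0$ for every $(m-1)$-solve method that receives no Jacobians.

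*Proof:* We use the method of two priors [16, Ch. 2]. Suppose that two laws on pairs $(p,g)$ generate identically distributed observations at a single state, whatever the queries. Let $\bar g_\pm$ be the corresponding means of $g$.

Split $[0,1]$ into $N$ equal cells, and draw an independent pair for each cell from one of the two laws. With probability at least $1-T^2/N$, the states fall in distinct cells. On this event the data have the same distribution under both laws. Also, $\mathbb E\|\nabla_\theta J-\bar g_\pm\|\le2/\sqrt N$. By the triangle inequality, the two average errors sum to at least

$$(1-T^2/N)\,\|\bar g_+-\bar g_-\|-4/\sqrt N.$$

Letting $N\to\infty$ gives the lower bound $\|\bar g_+-\bar g_-\|/2$.

(i) Let $v$ be the first basis vector. Under the law indexed by $\pm$, the pair $(K,g)$ is uniform on

$$(\{x_1\ge0\},\pm v),\qquad(\{x_1\le0\},\pm v),\qquad(\mathbb R^m,\mp v).$$

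A query has $d_1\ne0$ almost surely. One of the three pairs returns the input $d-d_1v$, the Jacobian $I-vv^\top$ and the cost $0$. The other two return $d$ and $I$, one with cost $d_1$ and one with cost $-d_1$. The observations thus have the same distribution under both laws, while $\bar g_\pm=\pm v/3$.

(ii) We hide a random orthogonal matrix, a known device in matrix-vector complexity; see [2], [3]. Let $O$ be Haar distributed on the orthogonal group, and let $\mathbb E_\pm$ denote conditioning on $\det O=\pm1$. For $\epsilon\in(0,1/2)$ and a unit vector $v$, put

$$S=I+\epsilon O,\qquad p(d)=Sd,\qquad g=S^{-\top}v.$$

These pairs are admissible because $\|x\|^2/4\le\|Sx\|^2\le2x^\top Sx$. The observed cost $v^\top d$ carries no information.

By linearity, the queries can be taken orthonormal. Given the earlier answers, the image under $O$ of the $i$-th query is uniform on the unit sphere orthogonal to the earlier images. For $i\le m-1$ this holds for either sign of the determinant, because $SO(m-i+1)$ acts transitively on that sphere. The observations therefore have the same distribution under both laws.

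It remains to separate the means. We have

$$\operatorname{tr}\big(\mathbb E_+[S^{-1}]-\mathbb E_-[S^{-1}]\big)=2\sum_{l\ge0}(-\epsilon)^l\,\mathbb E[\det O\ \operatorname{tr}O^l].$$

Consider $\mathbb E[\det O\prod_{l=1}^mO_{i_lk_l}]$. Sign changes of rows and columns show that it vanishes unless $i$ and $k$ are both permutations. In that case, permuting rows and columns shows that it equals $\operatorname{sgn}(i)\operatorname{sgn}(k)$ times a constant. Expanding $\mathbb E[(\det O)^2]=1$ shows that the constant is $1/m!$.

In $\operatorname{tr}O^m$, the sequence $k$ is a cyclic shift of $i$. Hence $\mathbb E[\det O\operatorname{tr}O^m]=(-1)^{m-1}$. The power series is therefore not identically zero, and some choice of $\epsilon$ and $v$ gives $\bar g_+\ne\bar g_-$. ■

Theorem 3 does not cover methods that inspect the constraint functions or exploit regularity in $s$. Part (ii) uses linear exploration maps, and we do not know whether it holds for projections alone.

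## V. Examples

Consider first a scalar input with an upper bound, as in the example of [8]. If the bound has slack $b\ge0$ at the policy, then $p(d)=\min\{d,b\}$, and (6) becomes

$$z=\frac{2d\,|d|}{|d|+\min\{|d|,b\}}.$$

For $b=0$ and $Q=\Lambda e^2/2$, we get $|\hat g-g|=\Lambda\,\mathbb E|d|^3/(2\sigma)$. The bound (19) is thus attained within a factor of two.

The second example compares the two corrections on a thin polytope. Let $m=2$, $\gamma=0$ and $\pi_\theta=\theta$, evaluated at $\theta=0$. Take

$$L=a_2+\tfrac12a_1^2,\qquad K=\{x:0\le x_2\le\epsilon(r-|x_1|)\}.$$

The true gradient is $(0,1)$. Let $d$ be uniform on the disc of radius $r$, so that $\sigma=r^2/4$. By Theorem 2, the error of (7) is at most $4\sqrt2\,r/5<1.14\,r$ for every $\epsilon>0$.

With exact moments, the estimate of Theorem 1 is $\Sigma_e^{-1}\operatorname{Cov}(e,L)$. By symmetry $\Sigma_e$ is diagonal, so the second component equals

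$$1+\frac{\operatorname{Cov}(e_2,e_1^2)}{2\operatorname{Var}(e_2)}.$$

As $\epsilon\to0$, we have $e_1\to d_1$ and $e_2/\epsilon\to\zeta=(r-|d_1|)\mathbf 1_{\{d_2>0\}}$, boundedly and almost surely. The first three moments of $|d_1|$ are $4r/(3\pi)$, $r^2/4$ and $8r^3/(15\pi)$. They give

$$\operatorname{Cov}(\zeta,d_1^2)=-\frac{r^3}{10\pi},\qquad\operatorname{Var}(\zeta)=\Big(\frac38-\frac2{3\pi}-\frac4{9\pi^2}\Big)r^2.$$

The second component is therefore $1-(C+o(1))\,r/\epsilon$, with $C\approx0.135$.

At any fixed exploration level, the moment-based estimate can thus have the wrong sign and an arbitrarily large error. This is consistent with Theorem 1, in which the feasible set is fixed before $\sigma\to0$. It shows that the correction of [8] satisfies no bound of the form (11).

## VI. Conclusions

The bias that projected exploration causes in the DPG method can be corrected without the mean and covariance of the exploration. Two projections and their sensitivities suffice in every dimension, and one does not suffice in the black-box model. For smooth action-value functions, the remaining bias is $O(\sqrt\sigma)$ uniformly over convex feasible sets with nonempty interior.

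Like Theorem 1, these bias results concern exact expectations and the true action-value function. They do not give a variance bound that is uniform in the geometry: (9) deteriorates for thin sets and large $m$. The smallest variance attainable with a fixed number of solves remains open.
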